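\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hb}{\hat\beta}
\newcommand{\hbm}{\hat\beta_{\backslash\cM}}
\newcommand{\hbi}{\hat\beta_{\backslash i}}
\newcommand{\tbm}{\tilde\beta_{\backslash\cM}}
\newcommand{\Lm}{L_{\backslash\cM}}
\newcommand{\Am}{A_{\backslash\cM}}
\newcommand{\Hm}{H_{\backslash\cM}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\GED}{\mathrm{GED}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
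\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Certified Data Removal in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine unlearning asks for a cheap update of a trained model that is indistinguishable from retraining without some of the data. Zou, Auddy, Kwon, Rahnama Rad and Maleki showed that a few Newton steps followed by Laplace noise give a certified and accurate update for regularized generalized linear models, when the dimension $p$ is proportional to the sample size $n$ and $m=o(n^{1/3})$ observations are removed.

We give a short proof of their result. When errors are measured by the $\ell_4$ norm of the linear predictors and coefficients, the original fit already lies in the region of quadratic convergence, and a single Taylor inequality controls every Newton step. The argument also improves the one-step error from $m^{3/2}/\sqrt n$ to $m/\sqrt n$ and allows $m$ up to $\sqrt n$, apart from logarithmic factors. Our accuracy bound contains the original one in the small-noise range where it was derived, and includes a correction that is needed for large noise.
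\end{abstract}

\section{Introduction}

When users withdraw their data, the models trained on those data should be updated as well. Retraining after every request is expensive. A standard alternative is to take Newton steps from the existing fit and then add enough noise to hide the remaining error \citep{guo,sekhari}.

\citet{zou} analyzed this procedure when the number of parameters $p$ is comparable to the number of observations $n$. The difficulty is that removing even one observation can then move the estimator by a Euclidean distance of order one, so the usual convergence theorem for Newton's method gives nothing at the first step. They treat that step by a separate perturbation analysis of inverse Hessians, supported by estimates for several families of leave-out estimators. This suggests a question:

\begin{center}
\textbf{Is there a norm in which the first Newton step is like all the others?}
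\end{center}

We show that there is. The contributions of this paper are as follows.
\begin{enumerate}
\item We derive the certifiability and accuracy theorems of \citet{zou}, under their assumptions, from one deterministic lemma, one probabilistic lemma and a short induction. The only outside inputs are two textbook Gaussian inequalities.
\item The same proof gives stronger conclusions:
\begin{enumerate}
\item the quantity $m^3/n$ in the noise level can be replaced by $m^2/n$;
\item two Newton steps suffice for $m\le n^a$ with $a<1/4$, and three suffice in the whole range $m=o(n^{1/3})$.
\end{enumerate}
\end{enumerate}

\section{Our framework}

The setting and the two criteria below are those of \citet{zou}. Theorem numbers and comments on their proofs refer to the May 2025 arXiv version.

\subsection{Approximate machine unlearning}

The data $\cD=\{(y_i,x_i)\}_{i=1}^n$ are i.i.d.\ pairs in $\RR\times\RR^p$ from a generalized linear model. A removal request is a set $\cM\subset[n]$ with $|\cM|\le m$, where $m\ge1$. Let $\hbm$ be the estimator retrained without $\cM$. An unlearning algorithm computes an approximation $\tbm$ and releases $\tbm+b$, where the noise $b$ is independent of $\cD$. The reference output is $\hbm+b$, which the algorithm would release if it were given the retrained model and an empty request.

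\begin{definition}[Certifiability]
The algorithm achieves $(\phi,\epsilon)$-probabilistically certified approximate removal (PAR) if there is a set $\cX$ of datasets with $\PP(\cD\in\cX)\ge1-\phi$ such that
\[
e^{-\epsilon}<\frac{\PP(\tbm+b\in\cT\mid\cD)}{\PP(\hbm+b\in\cT\mid\cD)}\le e^{\epsilon}
\]
for all $\cD\in\cX$, all $|\cM|\le m$ and all $\cT\subset\RR^p$ of positive Lebesgue measure. (For the noise used below, both probabilities vanish on null sets.)
\end{definition}

\begin{definition}[Accuracy]
For a loss $\ell$ and a fresh observation $(y_0,x_0)$ independent of $(\cD,b)$, the generalization error divergence is
\[
\GED_{\cM}=\EE\Big(\big|\ell(y_0|x_0^\top(\tbm+b))-\ell(y_0|x_0^\top\hbm)\big|\;\Big|\;\cD\Big).
\]
\end{definition}

\subsection{Regularized ERM in the proportional regime}

For a regularizer $r$ and a fixed $\lambda>0$, put
\[
\Lm(\beta)=\sum_{j\notin\cM}\ell(y_j|x_j^\top\beta)+\lambda r(\beta),
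\qquad \hbm=\arg\min_\beta\Lm(\beta).
\]
We write $\hb$ when $\cM=\emptyset$ and $\hbi$ when $\cM=\{i\}$. Asymptotic statements refer to $n,p\to\infty$ with $\gamma:=n/p\to\gamma_0\in(0,\infty)$.

\subsection{Newton method and direct perturbation}

The approximation is the $t$-th Newton iterate:
\[
\tbm^{(0)}=\hb,\qquad
\tbm^{(t+1)}=\tbm^{(t)}-\big[\nabla^2\Lm(\tbm^{(t)})\big]^{-1}\nabla\Lm(\tbm^{(t)}).
\]
The noise has \emph{scale} $\tau$ if its density is proportional to $\exp(-\epsilon\|b\|/\tau)$.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_q$ for the $\ell_q$ norm. We often use $\|v\|_\infty\le\|v\|_4\le\|v\|$. The matrix $X$ has rows $x_i^\top$, and $X_{\backslash\cM}$ omits the rows in $\cM$. Dots denote derivatives of $\ell(y|z)$ in $z$, and $\dot\ell_i(\beta)=\dot\ell(y_i|x_i^\top\beta)$. The symbol $\polylog(n)$ stands for a quantity bounded by a polynomial in $\log n$.

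\section{Our contributions}

\subsection{Main assumptions}

\begin{description}
\item[A1.] $r(\beta)=\sum_{k=1}^p r_k(\beta_k)$.
\item[A2.] $\ell(y|\cdot)$ and $r$ are nonnegative and twice differentiable.
\item[A3.] $\ell(y|\cdot)$ is convex, and $r$ is $\nu$-strongly convex for a constant $\nu>0$.
\item[B1.] $x_i\sim\cN(0,\Sigma)$ with $\|\Sigma\|\le C_X/p$ for a constant $C_X>0$.
\item[B2.] There are constants $C,s>0$ with $\max\{\ell,|\dot\ell|,|\dddot\ell|\}(y|z)\le C(1+|y|^s+|z|^s)$. Also $\nabla^2r$ is $C_{rr}(n)$-Lipschitz in Frobenius norm, with $C_{rr}(n)=\polylog(n)$.
\item[B3.] $\PP(|y_i|>C_y(n))\le q_n=o(1/n)$ with $C_y(n)=\polylog(n)$, and $\EE|y_i|^{2s}\le C_{y,s}$ for a constant $C_{y,s}$.
\end{description}
As in the proofs of \citet{zou}, the regularizer satisfies $r(0)=0$. We fix $c>1$ and put $\mu=\lambda\nu$, so that every $\Lm$ is $\mu$-strongly convex.

\subsection{Main theorem and its implications}

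There are two questions to settle.
\begin{enumerate}
\item[$\mathcal Q_1$:] How much noise certifies the $t$-th Newton iterate?
\item[$\mathcal Q_2$:] For which $t$ is that noise harmless for prediction?
\end{enumerate}
Let $K=K(n)=\polylog(n)$ be the quantity in \eqref{eq:K}. It does not depend on $m$, $t$ or $\epsilon$. Define
\[
\rho_{t,n}=\Big(\frac{Km^2}{n}\Big)^{2^{t-2}},\qquad
r_{t,n}=\Big(\frac{Km^3}{n}\Big)^{2^{t-2}},\qquad
\phi_n=nq_n+3n^{1-c}+e^{-p}.
\]

\begin{theorem}\label{thm:cert}
Assume A1--A3, B1--B3 and $Km^2\le n$. For every $t\ge1$ and $\epsilon>0$, the estimator $\tbm^{(t)}+b$ with noise of any scale $\tau\ge\rho_{t,n}$ achieves $(\phi_n,\epsilon)$-PAR.
\end{theorem}

This contains Theorem 3.1 of \citet{zou}. Their scale is
\[
[C_1(n)]^{2^{t-1}}\Big(\frac{C_2(n)m^3}{2\lambda\nu n}\Big)^{2^{t-2}}
\quad\text{for some }C_1(n),C_2(n)=\polylog(n),
\]
and the choice $C_1=\sqrt K$, $C_2=2\lambda\nu$ makes it $r_{t,n}\ge\rho_{t,n}$. Their hypothesis $m=o(n^{1/3})$ gives $Km^2\le n$ for large $n$. Their failure probability $nq_n+8n^{1-c}+ne^{-p/2}+2e^{-p}$ exceeds $\phi_n$.

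\begin{theorem}\label{thm:acc}
Assume A1--A3, B1--B3 and $Km^2\le n$. With probability at least $1-\phi_n$, for all $t\ge1$, $\epsilon>0$ and $\tau\ge\rho_{t,n}$,
\begin{equation}\label{eq:ged}
\max_{|\cM|\le m}\GED_{\cM}\le\eta\,(1+\eta^s)\,\polylog(n),
\qquad\text{where }\ \eta=\Big(\frac{2\sqrt p}{\epsilon}+\frac1{\sqrt p}\Big)\tau .
\end{equation}
For fixed $\epsilon$ and $t$, the left side tends to zero in probability in each of these cases:
\begin{enumerate}
\item[(i)] $\tau=r_{t,n}$, $m=o(n^{1/3})$, and $t>1+\log_2\frac{1+\alpha}{1-3\alpha}$ for large $n$, where $\alpha=\frac{\log(m+1)}{\log n}$;
\item[(ii)] $\tau=\rho_{t,n}$, $m\le n^a$ for a constant $a\in[0,1/2)$, and $t>1+\log_2\frac1{1-2a}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (i) is the convergence assertion of Theorem 3.2 of \citet{zou}. That theorem also states the bound $\eta\sqrt{2m+2s}\,\polylog(n)$ for all $t\ge1$, with a larger failure probability. Its proof uses the further condition $r_{t,n}=o\big(\epsilon/\sqrt{mp\,\polylog(n)}\big)$, which forces $\eta\to0$ for fixed $\epsilon$. Inequality \eqref{eq:ged} gives their bound whenever $\eta^s\le\sqrt m\,\polylog(n)$, and removes the factor $\sqrt{2m+2s}$ when $\eta\le\polylog(n)$. Without any restriction on $\eta$, the linear bound is false, as Section~\ref{sec:example} shows.
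\end{remark}

The answers to the two questions are therefore:
\begin{enumerate}
\item[$\mathcal A_1$:] Noise of scale $(m^2\polylog(n)/n)^{2^{t-2}}$ is enough.
\item[$\mathcal A_2$:] With this noise and $m\le n^a$, two steps are enough if $a<1/4$, and three or more are enough if $a<3/8$.
\end{enumerate}
Like the original theorems, these are sufficient conditions. We prove no lower bound on the number of steps.

\subsection{Why the first Newton step needs no separate analysis}

Both theorems rest on the following bound.

\begin{theorem}\label{thm:l2}
Assume A1--A3, B1--B3 and $Km^2\le n$. With probability at least $1-\phi_n$,
\[
\|\tbm^{(t)}-\hbm\|<\rho_{t,n}\qquad\text{for all }|\cM|\le m\text{ and all }t\ge1 .
\]
\end{theorem}

For $t=1$ the rate is $m/\sqrt n$ up to logarithms. \citet{zou} observed this rate in simulations and proved $m^{3/2}/\sqrt n$.

Here is the idea, with logarithms ignored. Put
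\[
\Am=\begin{pmatrix}X_{\backslash\cM}\\ I_p\end{pmatrix},\qquad \Hm=\nabla^2\Lm(\hbm).
\]
The objective $\Lm(\beta)$ is a sum of functions of the individual entries of $\Am\beta$. Linearizing its gradient along a vector $h$ makes an error in each entry that is quadratic in that entry. The Euclidean norm of the total error is thus controlled by $\|\Am h\|_4^2$, which is far smaller than $\|h\|^2$ if the entries of $\Am h$ are spread out.

The linear approximation to $\hb-\hbm$ is
\begin{equation}\label{eq:u}
u=\Hm^{-1}\nabla\Lm(\hb)=-\Hm^{-1}\sum_{i\in\cM}\dot\ell_i(\hb)\,x_i .
\end{equation}
The removed features are independent of $\Am$ and $\Hm$, so $\Am u$ is spread out like a Gaussian vector. Its $\ell_2$ norm may be of order $\sqrt m$, but its $\ell_4$ norm is at most of order $\sqrt m\,n^{-1/4}$. Strong convexity transfers this bound from $u$ to $\hb-\hbm$, and each Newton step squares it.

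\section{Related work}

\subsection{Summary of the existing results}

Certified removal by a Newton step goes back to \citet{guo} and \citet{sekhari}. The Laplace density calculation is the standard one from differential privacy \citep{dwork,chaudhuri}.

Several papers have followed \citet{zou}. \citet{pandey} use a one-step radius of the same order $m^{3/2}/\sqrt n$, for sub-Gaussian features, and show that one step suffices under a Gaussian notion of certifiability. \citet{shang} treat a linear number of single deletions in a given order, with new Newton steps after each deletion. The present problem instead concerns one batch and requires uniformity over all batches. \citet{kuang} obtain uniform bounds in fixed dimension. \citet{rubinstein} bound the one-step error using smoothness only along the Newton step, and find sharp rates for logistic regression when $m,p\ll\sqrt n$. Our use of smoothness along an explicit trial step is in the same spirit.

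\subsection{Detailed comparison with Zou et al.\ (2025)}

We keep their reduction to the error of the Newton iterates, their stacked matrix $\Am$, and their device of conditioning on the retained data and taking a union bound over $\cM$. The proof is simpler in three places.
\begin{enumerate}
\item \emph{The first step.} They compare the inverses of three matrices, namely the Hessians at $\hb$ and $\hbm$ and an averaged Hessian, and bound the differences by a product of three norms. A separate lemma handles later steps. Here no inverses are compared, and inequality \eqref{eq:taylor} handles all steps.
\item \emph{Unbounded derivatives.} They bound the predictions of all retrained models in advance. This takes leave-one-out, leave-two-out and leave-$(\cM\cup\{j\})$-out fits, a second union bound over subsets, and a chain of eleven polylogarithmic quantities. We bound only the $n$ leave-one-out predictions in advance. The rest follows from Lemma~\ref{lem:newton} by induction on $|\cM|$.
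\item \emph{Accuracy.} They introduce four more events for the test point and the noise. Since GED is an expectation, we bound it directly by moments.
\end{enumerate}

\subsection{Literature on leave-one-out approximations}

Building a trial point from the leave-one-out Hessian, and checking it through its gradient and strong convexity, is the method of \citet{elkaroui}. Fourth-norm estimates for a single deletion appear in the analysis of approximate leave-one-out cross validation by \citet{rad}. Studying Newton's method in a norm adapted to the objective is familiar from self-concordance; see \citet{bach}. What we add is to run the whole iteration in the norm $\|\Am\cdot\|_4$, uniformly over batches, and to let that estimate supply its own smoothness hypothesis.

\begin{thebibliography}{99}

\bibitem[Bach(2010)]{bach}
F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414, 2010.

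\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chaudhuri et~al.(2011)]{chaudhuri}
K.~Chaudhuri, C.~Monteleoni and A.~D. Sarwate. Differentially private empirical risk minimization. \emph{Journal of Machine Learning Research}, 12:1069--1109, 2011.

\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366, 2001.

\bibitem[Dwork et~al.(2006)]{dwork}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography Conference}, 2006.

\bibitem[El~Karoui(2013)]{elkaroui}
N.~El~Karoui. Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445, 2013.

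\bibitem[Guo et~al.(2019)]{guo}
C.~Guo, T.~Goldstein, A.~Hannun and L.~van der Maaten. Certified data removal from machine learning models. arXiv:1911.03030, 2019.

\bibitem[Kuang and Xia(2026)]{kuang}
Q.~Kuang and Y.~Xia. Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628, 2026.

\bibitem[Pandey et~al.(2026)]{pandey}
A.~Pandey, A.~Auddy, H.~Zou, A.~Maleki and S.~Kulkarni. Gaussian certified unlearning in high dimensions: a hypothesis testing approach. In \emph{ICLR}, 2026. arXiv:2510.13094.

\bibitem[Rahnama~Rad and Maleki(2020)]{rad}
K.~Rahnama~Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{Journal of the Royal Statistical Society B}, 82(4):965--996, 2020.

\bibitem[Rubinstein and Hopkins(2026)]{rubinstein}
I.~Rubinstein and S.~B. Hopkins. On the accuracy of Newton step and influence function data attributions. In \emph{ICML}, 2026. arXiv:2512.12572.

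\bibitem[Sekhari et~al.(2021)]{sekhari}
A.~Sekhari, J.~Acharya, G.~Kamath and A.~T. Suresh. Remember what you want to forget: algorithms for machine unlearning. In \emph{NeurIPS}, 2021.

\bibitem[Shang et~al.(2026)]{shang}
C.~Shang, H.~Zou, B.~Zhu and A.~Maleki. Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445, 2026.

\bibitem[Zou et~al.(2025)]{zou}
H.~Zou, A.~Auddy, Y.~Kwon, K.~Rahnama~Rad and A.~Maleki. Certified data removal under high-dimensional settings. arXiv:2505.07640, 2025. Journal version: Certified machine unlearning under high dimensional regime, \emph{Journal of Machine Learning Research}, 26(308):1--58, 2025.

\end{thebibliography}

\appendix

\section{Detailed proofs}

Lemma~\ref{lem:newton} shows that Newton's method converges quadratically from the first step if the vector $u$ of \eqref{eq:u} is small in the fourth norm. Lemma~\ref{lem:event} supplies the probabilistic bounds. An induction on $|\cM|$ combines them into Theorem~\ref{thm:l2}, from which the main theorems follow.

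We use throughout that a differentiable $\mu$-strongly convex function $F$ satisfies
\begin{equation}\label{eq:sc}
\mu\|\beta-\beta'\|\le\|\nabla F(\beta)-\nabla F(\beta')\|\qquad\text{for all }\beta,\beta'.
\end{equation}

\subsection{The error of the Newton estimators}

\subsubsection{Quadratic convergence in the fourth norm}

\begin{lemma}\label{lem:newton}
Let $F(\beta)=\sum_jf_j(a_j^\top\beta)$ be $\mu$-strongly convex with minimizer $\beta^\circ$, and let the matrix $A$ with rows $a_j^\top$ satisfy $\|A\|\le B$. Suppose that each $f_j$ is twice differentiable and that $f_j''$ is $\Lambda$-Lipschitz on $[a_j^\top\beta^\circ-1,\,a_j^\top\beta^\circ+1]$. Put $\kappa=1+B^2\Lambda/\mu$. Let $\beta^{(t)}$ be the Newton iterates from a point $\beta^{(0)}$, and suppose that
\[
u=[\nabla^2F(\beta^\circ)]^{-1}\nabla F(\beta^{(0)})\qquad\text{satisfies}\qquad 2\kappa\|Au\|_4\le\theta\le1 .
\]
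Then $d_t=\beta^{(t)}-\beta^\circ$ satisfies $\|Ad_0\|_\infty\le1$, and $\kappa B\|d_t\|\le\theta^{2^t}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $U=\{\beta:\|A(\beta-\beta^\circ)\|_4\le1\}$. If $\beta,\beta+h\in U$, then by Taylor's theorem
\[
w_j=f_j'(a_j^\top(\beta+h))-f_j'(a_j^\top\beta)-f_j''(a_j^\top\beta)\,a_j^\top h
\]
satisfies $|w_j|\le\Lambda(a_j^\top h)^2$. Hence $\|w\|\le\Lambda\|Ah\|_4^2$, and
\begin{equation}\label{eq:taylor}
\frac B\mu\,\big\|\nabla F(\beta+h)-\nabla F(\beta)-\nabla^2F(\beta)h\big\|
=\frac B\mu\,\|A^\top w\|\le\kappa\|Ah\|_4^2 .
\end{equation}

Since $\beta^\circ+u\in U$, we may take $\beta=\beta^\circ$ and $h=u$. Here $\nabla F(\beta^\circ)=0$ and $\nabla^2F(\beta^\circ)u=\nabla F(\beta^{(0)})$, so \eqref{eq:sc} and \eqref{eq:taylor} give
\[
\|A(d_0-u)\|_4\le B\|d_0-u\|\le\frac B\mu\,\big\|\nabla F(\beta^{(0)})-\nabla F(\beta^\circ+u)\big\|
\le\kappa\|Au\|_4^2\le\|Au\|_4 .
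\]
Thus $\kappa\|Ad_0\|_4\le\theta$, and in particular $\|Ad_0\|_\infty\le1$.

Now suppose that $\kappa\|Ad_t\|_4\le\theta^{2^t}$, so that $\beta^{(t)}\in U$. The Newton update reads
\[
\nabla^2F(\beta^{(t)})\,d_{t+1}=\nabla F(\beta^\circ)-\nabla F(\beta^{(t)})+\nabla^2F(\beta^{(t)})\,d_t .
\]
Using $\nabla^2F\succeq\mu I$ and \eqref{eq:taylor} with $\beta=\beta^{(t)}$ and $h=-d_t$, we get
\[
\kappa\|Ad_{t+1}\|_4\le\kappa B\|d_{t+1}\|\le(\kappa\|Ad_t\|_4)^2\le\theta^{2^{t+1}} .
\]
The lemma follows by induction on $t$.
\end{proof}

\subsubsection{The good event}

Put $g(R)=C(1+C_y(n)^s+R^s)$. By B2, this bounds $\ell$, $|\dot\ell|$ and $|\dddot\ell|$ when $|y|\le C_y(n)$ and $|z|\le R$. Define
\begin{align*}
B&=1+(\sqrt\gamma+3)\sqrt{C_X}, & V&=2C_X\gamma\,g(0)/\mu,\\
B'&=3B\sqrt{C_X}\,(\gamma+\gamma^2)^{1/4}/\mu, & R_0&=\sqrt{2cV\log n}.
\end{align*}

\begin{lemma}\label{lem:event}
Assume A1--A3, B1--B3 and $2(c+1)m\log(2n+1)\le\sqrt n$. With probability at least $1-\phi_n$, the following hold for all $i\in[n]$ and all $|\cM|\le m$:
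\begin{enumerate}
\item[(a)] $|y_i|\le C_y(n)$ and $\|\Sigma^{1/2}\hbm\|^2\le V$;
\item[(b)] $\|x_i\|\le B$ and $\|\Am\|\le B$;
\item[(c)] $|x_i^\top\hbi|\le R_0$;
\item[(d)] $\big\|\Am\Hm^{-1}\sum_{j\in\cM}w_jx_j\big\|_4\le B'(m^2/n)^{1/4}$ for all $w\in[-1,1]^{\cM}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound on the responses fails with probability at most $nq_n$. When it holds, strong convexity and $\Lm\ge0$ give $\frac\mu2\|\hbm\|^2\le\Lm(0)\le ng(0)$. Now use $\|\Sigma\|\le C_X/p$.

(b) By Lemma~\ref{lem:gauss}(ii) with $v=\sqrt{2p}$, we have $\|X\|\le B-1$ except with probability $e^{-p}$. Also $\|x_i\|\le\|X\|$ and $\|\Am\|\le\|X\|+1$.

(c) Since $x_i$ is independent of $\hbi$, the Gaussian tail bound gives $|x_i^\top\hbi|\le\sqrt{2c\log n}\,\|\Sigma^{1/2}\hbi\|$ for all $i$, except with probability $2n^{1-c}$. Combine this with (a).

(d) The left side is convex in $w$, so it suffices to treat $w\in\{-1,1\}^{\cM}$. Fix $\cM$ and such a $w$, and condition on the retained data. This fixes $\Am$ and $\Hm$, and the vector in (d) is distributed as $Qz$, where
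\[
z\sim\cN(0,I_p),\qquad Q=\sqrt{|\cM|}\,\Am\Hm^{-1}\Sigma^{1/2},\qquad
\|Q\|\le\frac{\|\Am\|}{\mu}\sqrt{\frac{C_Xm}{p}} .
\]
The vector $Qz$ has at most $n+p$ entries, each centered Gaussian with variance at most $\|Q\|^2$. Thus $\EE\|Qz\|_4\le(3(n+p))^{1/4}\|Q\|$. The map $z\mapsto\|Qz\|_4$ is $\|Q\|$-Lipschitz, so Lemma~\ref{lem:gauss}(i) with $v=n^{1/4}$ gives
\[
\|Qz\|_4\le3(n+p)^{1/4}\|Q\|\qquad\text{except with probability }e^{-\sqrt n/2}.
\]
There are at most $(2n+1)^m$ pairs $(\cM,w)$, and $(2n+1)^me^{-\sqrt n/2}\le n^{-c}$ by hypothesis. When (b) holds, $3(n+p)^{1/4}\|Q\|\le B'(m^2/n)^{1/4}$.

The four failure probabilities add up to at most $\phi_n$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:l2}}

Define
\[
R_{k+1}=R_k+\frac{B^2g(R_k)}{\mu}+1\quad(k=0,1),\qquad
\Lambda=g(R_2)+\lambda C_{rr}(n),\qquad \kappa=1+\frac{B^2\Lambda}{\mu},
\]
and
\begin{equation}\label{eq:K}
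K=\max\Big\{\big(2\kappa B'g(R_1)\big)^4,\ \big(2(c+1)\log(2n+1)\big)^2\Big\}.
\end{equation}
All of these are $\polylog(n)$. Since $Km^2\le n$, Lemma~\ref{lem:event} applies. Let $\cX$ be the set of datasets satisfying (a)--(d), and fix $\cD\in\cX$.

Suppose that $\beta$ and $\beta'$ are the fits to two subsets of the data that differ only in observation $i$, in either order. The objective minimized by $\beta'$ has gradient $\pm\dot\ell_i(\beta)x_i$ at $\beta$. So \eqref{eq:sc}, (a) and (b) show that
\begin{equation}\label{eq:one}
|x_i^\top\beta|\le R\quad\Longrightarrow\quad\max_{j\in[n]}|x_j^\top(\beta-\beta')|\le B^2g(R)/\mu .
\end{equation}
Taking $\beta=\hbi$ and $\beta'=\hb$, and using (c), we obtain
\begin{equation}\label{eq:full}
\max_{i\in[n]}|x_i^\top\hb|\le R_1-1 .
\end{equation}

We prove the bound of the theorem, together with
\begin{equation}\label{eq:ind}
\max_{j\notin\cM}|x_j^\top\hbm|\le R_1,
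\end{equation}
by induction on $|\cM|\le m$. If $\cM=\emptyset$, all iterates equal $\hb$, and \eqref{eq:ind} follows from \eqref{eq:full}.

Otherwise pick $i\in\cM$. By \eqref{eq:ind} for $\cM\setminus\{i\}$ and by \eqref{eq:one}, we have $|x_j^\top\hbm|\le R_2-1$ for all $j\notin\cM$. For these $j$, the function $\ddot\ell(y_j|\cdot)$ is therefore $g(R_2)$-Lipschitz within distance one of $x_j^\top\hbm$. Each $\lambda r_k''$ is $\lambda C_{rr}(n)$-Lipschitz by B2. So $F=\Lm$ and $A=\Am$ meet the smoothness hypothesis of Lemma~\ref{lem:newton}.

For $\beta^{(0)}=\hb$, the vector $u$ is given by \eqref{eq:u}. Its coefficients $\dot\ell_j(\hb)$ are at most $g(R_1)$ in absolute value by \eqref{eq:full}. Hence (d) yields
\[
2\kappa\|\Am u\|_4\le2\kappa B'g(R_1)(m^2/n)^{1/4}\le\theta:=(Km^2/n)^{1/4}\le1 .
\]
Since $\kappa B>1$, Lemma~\ref{lem:newton} gives $\|\tbm^{(t)}-\hbm\|<\theta^{2^t}=\rho_{t,n}$ for all $t\ge1$. It also gives $|x_j^\top(\hb-\hbm)|\le1$ for $j\notin\cM$. Together with \eqref{eq:full}, this proves \eqref{eq:ind} and completes the induction. \qed

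\subsection{Proof of Theorem \ref{thm:cert} and Theorem \ref{thm:acc}}

Fix $\cD\in\cX$ and $|\cM|\le m$, and put $d=\tbm^{(t)}-\hbm$. Then $\|d\|<\rho_{t,n}\le\tau$. All probabilities below are conditional on $\cD$.

\begin{proof}[Proof of Theorem \ref{thm:cert}]
By the triangle inequality, the log-densities of $\tbm^{(t)}+b$ and $\hbm+b$ differ everywhere by at most $\epsilon\|d\|/\tau<\epsilon$. Exponentiate and integrate over $\cT$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acc}]
Let $Z=x_0^\top\hbm$ and $W=x_0^\top(d+b)$. The mean value theorem and B2 give
\[
|\ell(y_0|Z+W)-\ell(y_0|Z)|\le C|W|\big(1+|y_0|^s+(|Z|+|W|)^s\big).
\]
Fix an integer $k\ge\max\{2,2s\}$. By the Cauchy--Schwarz and Minkowski inequalities,
\[
\GED_{\cM}\le C\,\|W\|_{L^k}\Big(1+\sqrt{C_{y,s}}+\big(\|Z\|_{L^k}+\|W\|_{L^k}\big)^s\Big).
\]
In polar coordinates, $\EE\|b\|^k=(\tau/\epsilon)^k\,p(p+1)\cdots(p+k-1)\le(kp\tau/\epsilon)^k$. Given $b$, both $Z$ and $W$ are centered Gaussian, and a standard Gaussian has $L^k$ norm at most $\sqrt k$. With Lemma~\ref{lem:event}(a), this gives
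\[
\|Z\|_{L^k}\le\sqrt{kV},\qquad
\|W\|_{L^k}\le\sqrt{\frac{kC_X}{p}}\Big(\tau+\frac{kp\tau}{\epsilon}\Big)\le k^{3/2}\sqrt{C_X}\,\eta .
\]
Since $V=\polylog(n)$, we obtain \eqref{eq:ged}.

As $\phi_n\to0$, it remains to check that $\eta=O(\sqrt n\,\tau)$ decays like a power of $n$ in the two cases. In case (i), $0<\alpha<1/3$ for large $n$, so the condition on $t$ forces $t\ge2$ and
\[
2^{t-1}(1-3\alpha)\ge\max\{1+\alpha,\;2-6\alpha\}\ge8/7 .
\]
Since $m\le n^\alpha$, it follows that $\tau\le K^{2^{t-2}}n^{-4/7}$. In case (ii), $\tau\le K^{2^{t-2}}n^{-2^{t-2}(1-2a)}$, and $2^{t-2}(1-2a)>1/2$.
\end{proof}

\subsection{An example for ridge regression}\label{sec:example}

This example is not used above. It shows that an accuracy bound linear in $\eta$ cannot hold for large noise. Take $\ell(y|z)=(y-z)^2/2$, $r(\beta)=\|\beta\|^2$ and $\Sigma=I_p/p$, with $y_i\sim\cN(0,1)$ independent of $x_i$. All the assumptions hold, and $\tbm^{(1)}=\hbm$ because the objective is quadratic. Dropping the absolute value in the definition of GED and using $\EE b=0$, we get
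\[
\GED_{\cM}\ge\tfrac12\,\EE(x_0^\top b)^2=\frac{(p+1)\tau^2}{2\epsilon^2}.
\]
Let $t=1$, $\epsilon=1$ and $m=\lfloor n^{1/4}\rfloor$, and use the scale of \citet{zou} with any polylogarithmic $C_1(n),C_2(n)$ bounded away from zero. Then $\GED_{\cM}$ is at least a constant times $m^3$, whereas $\eta\sqrt{2m+2s}\le m^2\,\polylog(n)$.

\section{Adopted lemmata}

\begin{lemma}\label{lem:gauss}
Let $v>0$.
\begin{enumerate}
\item[(i)] \citep[Theorem 5.6]{blm} If $z\sim\cN(0,I_p)$ and $f:\RR^p\to\RR$ is $L$-Lipschitz, then $\PP\big(f(z)>\EE f(z)+Lv\big)\le e^{-v^2/2}$.
\item[(ii)] \citep[Theorem II.13]{ds} If $G\in\RR^{n\times p}$ has independent $\cN(0,1)$ entries, then $\PP\big(\|G\|>\sqrt n+\sqrt p+v\big)\le e^{-v^2/2}$.
\end{enumerate}
\end{lemma}

\end{document}
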